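\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DF}{\mathcal{DF}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wP}{\widetilde{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\demend}{\hfill$\square$\par\medskip}
\newcommand{\newappendix}[3]{\section*{Appendix #1}
\begin{center}{\small #3}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{#2}\setcounter{equation}{0}\setcounter{lem}{0}}

\numberwithin{equation}{section}
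\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{On random Fibonacci sequences with arbitrary delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu and Gamboa recently studied the recursion $X_n=X_{n-1}+X_{n-1-D_n}$ with independent Binomial delays, and obtained explicit formulas and a large deviation principle in the Bernoulli case. We allow i.i.d.\ delays with any non-degenerate law on the nonnegative integers, under no moment assumption. We prove the almost sure convergence of $n^{-1}\log X_n$, a central limit theorem with positive variance and Berry--Esseen rate, and sharp large deviation asymptotics on the whole interior of the range of growth rates. When the delay has finite mean and an atom at zero, as in the Binomial and Geometric cases, we express the stationary distribution, the Lyapunov exponent, the variance and the limiting cumulant generating function through one random addition chain. This answers the two questions that close their paper. For Binomial delays with fixed $p$ and large $N$, we also determine the Lyapunov exponent up to $o(N^{-3}\log^2N)$.
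\end{abstract}

\maketitle

\section{Introduction and Motivation}

The growth rate of a random linear recurrence is rarely explicit. For recurrences of bounded order, its existence comes from the theorem of Furstenberg and Kesten \cite{FK}, and the work of Viswanath \cite{V} shows how delicate its evaluation can be already at order two. With addition chains in mind, Bercu and Gamboa \cite{BG} considered the model
\begin{equation}
\label{REC}
X_n=X_{n-1}+X_{n-1-D_n}
\end{equation}
in which the delays $D_n$ are independent with Binomial $\cB(N,1-p)$ distribution. They proved a strong law and a central limit theorem for $\log X_n$. For $N=1$, they computed the Lyapunov exponent and the variance, and established a large deviation principle. They ended with two questions. The first asks for the stationary distribution of the ratios and an exact expression of the Lyapunov exponent when $N\geq2$. The second concerns delays with infinite support, such as Geometric delays, for which \eqref{REC} is no longer a product of matrices of fixed size.

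Our first aim is to answer the second question for every non-degenerate delay law, however heavy its tail. We show that $\Lambda(t)=\lim n^{-1}\log\dE[X_n^t]$ is analytic on the whole real line, with $\Lambda''>0$. Long memory therefore never creates a phase transition in this model. We obtain the strong law, a Berry--Esseen bound, and exact equivalents of Bahadur--Rao type \cite{BR} for the upper and lower deviations of $\log X_n$. The last two go beyond \cite{BG} even for $N=1$.

Our second aim is to answer the first question. We express the Lyapunov exponent as a series indexed by indecomposable star addition chains, and we determine exactly for which delay laws this expression is valid. If the delay has finite mean and an atom at zero, the same chains also give the variance and $\Lambda$. Since these series become impractical for large $N$, we complete them in the Binomial case by asymptotic formulas as $N\to\infty$ with $p$ fixed.

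Let us place these results among earlier ones. Precise large deviations for products of nonnegative random matrices were proved by Buraczewski and Mentemeier \cite{BM} and by Xiao, Grama and Liu \cite{XGL1,XGL2}. These works require a fixed dimension and matrices without zero row or column, and non-arithmeticity is a hypothesis there. In our setting the dimension may be infinite, the Binomial companion matrices have a zero column whenever $D_n<N$, and non-arithmeticity has to be proved. Goldsheid and Zeitouni \cite{GZ} obtained a strong law for a different recursion with infinite memory, in which all past terms are added with random signs. When the second index in \eqref{REC} is uniform over the whole past, the delays are not identically distributed and the growth is subexponential, see \cite{BK,Bo}.

Two classical ideas are used below. The first is the spectral method of Nagaev and Guivarc'h \cite{HH}. Our contribution to it consists of Lemmas \ref{L-TILT} to \ref{L-NA}, which make it applicable to any delay law. The second is that regeneration leads to series for Lyapunov exponents, as in Lima and Rahibe \cite{LR} and in \cite{BG}. The particular renewal sequence \eqref{UN} that we meet, together with its recurrence criteria, appears in the work of Pitman and Tang \cite{PT} on regenerative permutations.

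Section 2 presents the model and the addition chains. The theorems are stated in Section 3, and Section 4 lists what remains open. Appendix A contains the spectral analysis, and Appendices B to E contain the proofs of the four theorems.

\section{Random delayed Fibonacci sequences}

Let $\dN=\{0,1,\ldots\}$. Denote by $\cE$ the set of sequences $x=(x_k)_{k\geq0}$ such that $1=x_0\geq x_1\geq\cdots\geq0$. It is compact for the product topology.

\begin{defi}
Let $\mu=(\mu_d)$ be a probability on $\dN$ which is not a Dirac mass, and let $D,D_1,D_2,\ldots$ be independent with law $\mu$. The random delayed Fibonacci $\DF(\mu)$ sequence with history $x\in\cE$ is given by $X_{-k}=x_k$ for $k\geq0$, and by \eqref{REC} for $n\geq1$.
\end{defi}

The $\cB\cF(N,p)$ sequence of \cite{BG}, read from time $N+1$ and divided by its value at that time, is a $\DF(\mu)$ sequence with $\mu=\cB(N,1-p)$. The choice $\mu_d=p(1-p)^d$ and $x=(1,1,\ldots)$ gives Geometric delays with the index stopped at the origin, which is how we read \cite[(4.1)]{BG}.

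By induction, $X_{n-1}\leq X_n\leq2X_{n-1}$ for $n\geq1$, and $X_n$ is a nonincreasing function of each delay. If all the delays are equal to $d$, the sequence grows like $\varphi_d^n$, where $\varphi_d$ is the positive root of $z^{d+1}=z^d+1$. Thus $\varphi_0=2$, $\varphi_1$ is the golden ratio, and $\varphi_d$ decreases to $\varphi_\infty=1$. We write $\Sigma$ for the support of $\mu$, $d_-=\min\Sigma$ and $d_+=\sup\Sigma$.

Besides the Riccati ratio $R_n=X_n/X_{n-1}$, we need the whole normalized history $S_n=(X_{n-k}/X_n)_{k\geq0}$. It is a Markov chain on $\cE$, since
\begin{equation*}
S_n=T_{D_n}S_{n-1}\qquad\text{where}\qquad T_dx=\Big(1,\frac{x_0}{1+x_d},\frac{x_1}{1+x_d},\ldots\Big).
\end{equation*}

The exact formulas involve the star addition chains of Brauer \cite{Br}.

\begin{defi}
A code of length $\ell\geq1$ is a word $(d_1,\ldots,d_\ell)$ of integers with $0\leq d_j\leq j-1$. Its star chain $a=(a_0,\ldots,a_\ell)$ and its weight are
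\begin{equation*}
a_0=1,\qquad a_j=a_{j-1}+a_{j-1-d_j},\qquad w(a)=\mu_{d_1}\cdots\mu_{d_\ell}.
\end{equation*}
The chain is indecomposable if no proper suffix of its code is a code. We denote by $\cC$ the set of indecomposable chains.
\end{defi}

A star chain is strictly increasing, so it determines its code. The chains in $\cC$ of length at most three are $(1,2)$, $(1,2,3)$, $(1,2,3,5)$, $(1,2,4,5)$ and $(1,2,3,4)$. The total weight of all the chains of length $n$ is
\begin{equation}
\label{UN}
u_n=\prod_{j=0}^{n-1}\dP(D\leq j),
\end{equation}
and we set $u_0=1$ and $\kappa=\lim u_n$. We shall use the two conditions
\begin{equation*}
\textup{(R)}\quad\sum_{n\geq0}u_n=\infty,
\hspace{2cm}
\textup{(P)}\quad\mu_0>0\ \text{ and }\ \dE[D]<\infty.
\end{equation*}
Condition (P) is equivalent to $\kappa>0$, so it implies (R). It holds for the Binomial and Geometric laws above. The law given by $\dP(D>j)=1/(j+2)$ satisfies (R) but not (P). We check in Appendix B that $w$ is a probability on $\cC$ exactly when (R) holds. In that case, $A=(A_0,\ldots,A_\tau)$ denotes a random indecomposable chain with law $w$, and $\tau$ is its length.

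\section{Main results}

We begin with the Lyapunov exponent and the stationary distribution.

\begin{thm}
\label{T-AS}
Let $(X_n)$ be a $\DF(\mu)$ sequence with any history. The chain $(S_n)$ has a unique stationary distribution $\nu$, to which it converges in law, and
\begin{equation}
\label{AS}
\lim_{n\to\infty}\frac1n\log X_n=L=\int_\cE\dE[\log(1+y_D)]\,\nu(dy)>0
\end{equation}
almost surely and in $\mathbb{L}^1$. Moreover, with $\ell$ the length of $a$, the identity
\begin{equation}
\label{LYAP}
L=\sum_{a\in\cC}w(a)\log\Big(\frac{a_\ell}{a_{\ell-1}}\Big)
\end{equation}
holds if and only if \textup{(R)} holds.

Under \textup{(R)}, let $(r_1,r_2,\ldots)$ be the concatenation of independent copies of the finite list $(A_\tau/A_{\tau-1},\ldots,A_1/A_0)$. Then $\nu$ is the law of
\begin{equation}
\label{STAT}
\Big(1,\frac1{r_1},\frac1{r_1r_2},\frac1{r_1r_2r_3},\ldots\Big).
\end{equation}
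\end{thm}

\noindent{\bf Proof.} See Appendix B.\demend

\begin{rem}
The series \eqref{LYAP} starts with
\begin{equation*}
L=\mu_0\log2+\mu_0\mu_1\log\frac32+\mu_0\mu_1^2\log\frac53+\mu_0^2\mu_2\log\frac54+\mu_0\mu_1\mu_2\log\frac43+\cdots
\end{equation*}
For $\cB\cF(1,p)$ sequences, the only indecomposable codes of positive weight are $(0,1,\ldots,1)$. Hence $\tau-1$ is Geometric, $A_j$ is the Fibonacci number $F_{j+2}$, and we recover \cite[Theorem 3.1]{BG}. For $N=2$, they consist of a $0$ followed by any word, possibly empty, in the syllables $1$, $02$ and $2$ that does not begin with $2$. For every $N$, the stationary law of the ratios $(X_n/X_{n-k})_{1\leq k\leq N}$ requested in \cite{BG} is the law of $(r_1,r_1r_2,\ldots,r_1\cdots r_N)$. In particular, it is carried by rational points.
\end{rem}

We turn to the fluctuations of $\log X_n$.

\begin{thm}
\label{T-CLT}
Let $(X_n)$ be a $\DF(\mu)$ sequence with any history. There is a constant $0<\Gamma<\infty$, depending only on $\mu$, such that
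\begin{equation}
\label{BE}
\sup_{u\in\dR}\left|\dP\Big(\frac{\log X_n-nL}{\sqrt{n\Gamma}}\leq u\Big)-\frac1{\sqrt{2\pi}}\int_{-\infty}^ue^{-s^2/2}\,ds\right|=O\Big(\frac1{\sqrt n}\Big).
\end{equation}
If \textup{(P)} holds, then $\dE[\tau]=1/\kappa$ and
\begin{equation}
\label{VAR}
L=\kappa\,\dE[\log A_\tau],\qquad\Gamma=\kappa\,\dE\big[(\log A_\tau-\tau L)^2\big].
\end{equation}
\end{thm}

\noindent{\bf Proof.} See Appendix C.\demend

\begin{rem}
For Geometric delays, with $q=1-p$, the first formula in \eqref{VAR} reads
\begin{equation*}
L=\prod_{j\geq1}(1-q^j)\sum_{a\in\cC}p^{\ell}q^{d_1+\cdots+d_\ell}\log a_\ell .
\end{equation*}
\end{rem}

The third theorem gives the large deviations, including their prefactor.

\begin{thm}
\label{T-LDP}
Let $(X_n)$ be a $\DF(\mu)$ sequence with history $x$. For every $t\in\dR$, there are $\Lambda(t)\in\dR$, $H(t,x)>0$ and $\rho_t\in(0,1)$ such that
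\begin{equation}
\label{MOM}
\dE[X_n^t]=e^{n\Lambda(t)}\big(H(t,x)+O(\rho_t^n)\big).
\end{equation}
The function $\Lambda$ does not depend on $x$. It is real analytic, $\Lambda''>0$, and $\Lambda'$ maps $\dR$ onto $(\log\varphi_{d_+},\log\varphi_{d_-})$. The variables $n^{-1}\log X_n$ obey a large deviation principle at speed $n$, whose good rate function is $I(c)=\sup_t\{ct-\Lambda(t)\}$.

Furthermore, let $t\in\dR$, $c=\Lambda'(t)$, and let $B$ be an interval with $0<\int_Be^{-tu}du<\infty$. Then, as $n\to\infty$,
\begin{equation}
\label{SHARP}
\dP(\log X_n-nc\in B)\sim\frac{H(t,x)\,e^{-nI(c)}}{\sqrt{2\pi n\Lambda''(t)}}\int_Be^{-tu}\,du.
\end{equation}
Finally, if \textup{(P)} holds, then for every real $t$ the number $\Lambda(t)$ is characterized by
\begin{equation}
\label{IMPL}
\dE\big[A_\tau^t\,e^{-\tau\Lambda(t)}\big]=1.
\end{equation}
\end{thm}

\noindent{\bf Proof.} See Appendix D.\demend

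\begin{rem}
We have $\Lambda'(0)=L$ and $\Lambda''(0)=\Gamma$. The choices $B=[0,\infty)$ for $t>0$ and $B=(-\infty,0]$ for $t<0$ give the two tails, the integral in \eqref{SHARP} being $1/|t|$. The choice $t=0$ gives a local limit theorem, with $H(0,x)=1$. For $\cB\cF(1,p)$ sequences, $\kappa=p$, and \eqref{VAR} and \eqref{IMPL} reduce to \cite[(3.6) and (3.8)]{BG}.
\end{rem}

We close with Binomial delays of large order.

\begin{thm}
\label{T-N}
Fix $0<p<1$ and let $q=1-p$. Let $L_N$ and $\Gamma_N$ be the Lyapunov exponent and the variance for $\mu=\cB(N,q)$, and let $\beta_N>1$ be the solution of $\beta=1+(p+q/\beta)^N$. As $N\to\infty$, we have $\log\beta_N\sim(\log N)/(qN)$ and
\begin{equation*}
L_N=\log\beta_N-\frac{p\log^2N}{2q^3N^3}\big(1+o(1)\big),
\qquad
\Gamma_N\sim\frac{p\log^2N}{q^3N^3}.
\end{equation*}
\end{thm}

\noindent{\bf Proof.} See Appendix E.\demend

\section{To go further}

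The limit theorems above hold for every non-degenerate delay law, but the exact formulas do not. When (R) fails, for instance when $\mu_0=0$, we have no explicit description of $\nu$, and it would be interesting to know when its marginals have atoms. We have not determined whether \eqref{IMPL} remains true under (R) alone. The arithmetic nature of $L$, mentioned in \cite[Remark 3.1]{BG}, is not addressed here either.

\newappendix{A}{1}{THE SPECTRAL GAP}

Throughout this appendix, $t$ is a real number. The constants $C$ and $\rho\in(0,1)$ may depend on $\mu$, on $t$ and on the order of a moment, but never on times or histories.

We first choose a metric adapted to $\mu$. Take integers $1\leq k_1<k_2<\cdots$ with $\dP(D\geq k_i)\leq2^{-i}$, and put $g_k=1+\#\{i:k_i\leq k\}$. The sequence $g=(g_k)$ is nondecreasing and unbounded, $g_0=1$, and $g_D$ has moments of all orders. The norm
\begin{equation*}
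\|v\|=\sup_{k\geq0}|v_k|/g_k
\end{equation*}
induces the product topology on $\cE$.

For a real sequence $v$ and $m\geq0$, let $X_{m,n}(v)$ be the solution of \eqref{REC} for $n>m$ with $X_{m,m-k}(v)=v_k$. It is linear and nondecreasing in $v$. We write $X_n(v)=X_{0,n}(v)$, $\be=(1,0,0,\ldots)$ and
\begin{equation*}
G_{m,n}=X_{m,n}(\be),\qquad K_m=1+\sum_{j>m}\frac{g_{D_j}}{G_{m,j}}.
\end{equation*}
We claim that
\begin{equation}
\label{COMP1}
|X_{m,n}(v)|\leq\|v\|\,K_mG_{m,n}\qquad(n\geq m).
\end{equation}
Indeed, consider the maximum of $|X_{m,i}(v)|/G_{m,i}$ over $m\leq i\leq j$. It is at most $\|v\|$ for $j=m$. At a step $j$ with $j-1-D_j\geq m$, it does not increase. At any other step, the added term is some $v_k$ with $k\leq D_j$, so the maximum increases by at most $\|v\|g_{D_j}/G_{m,j}$. This proves \eqref{COMP1}. For a history in $\cE$, we have $S_m\geq\be$ and $\|S_m\|=1$, whence
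\begin{equation}
\label{COMP2}
X_mG_{m,n}\leq X_n\leq K_mX_mG_{m,n}\qquad(n\geq m\geq0).
\end{equation}

The variables $K_m$ need not be bounded. The first lemma shows that they remain under control after any exponential tilting. For $x\in\cE$ and $n\geq0$, let $m_n(x)=\dE[X_n(x)^t]$, and let $\dQ=\dQ_{n,x}$ be the probability with density $X_n(x)^t/m_n(x)$ with respect to the law of the infinite sequence $(D_j)$.

\begin{lem}
\label{L-TILT}
For all $j\geq1$ and $d\geq0$,
\begin{equation}
\label{ENERGY}
2^{-|t|}\mu_d\leq\dQ(D_j=d\mid D_i,\ i\neq j)\leq2^{|t|}\mu_d .
\end{equation}
Moreover, for all $m,k\geq0$ and $\lambda\geq1$, we have $\dE_\dQ[1/G_{m,m+k}]\leq C\rho^k$ and $\dE_\dQ[K_m^\lambda]\leq C$.
\end{lem}

\begin{proof}
Whatever the value of $D_j$, the term $X_j$ lies in $[X_{j-1},2X_{j-1}]$. By induction, a change of $D_j$ alone multiplies each term of the sequence by a factor in $[1/2,2]$. This gives \eqref{ENERGY}.

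Fix $d\in\Sigma$. If $i\geq m$ and $D_{i+d+1}=d$, then $G_{m,i+d+1}=G_{m,i+d}+G_{m,i}\geq2G_{m,i}$. We apply this at $i=m,m+(d+1),\ldots$ and condition successively to get
\begin{equation*}
\dE_\dQ[1/G_{m,m+k}]\leq\big(1-2^{-|t|-1}\mu_d\big)^{\lfloor k/(d+1)\rfloor}.
\end{equation*}
By \eqref{ENERGY}, the moments of $g_{D_j}$ under $\dQ$ are bounded. Since $G_{m,j}\geq1$, the Cauchy--Schwarz inequality shows that the $\mathbb{L}^\lambda(\dQ)$ norm of $g_{D_j}/G_{m,j}$ is at most $C\rho^{(j-m)/(2\lambda)}$. It remains to sum over $j$.
\end{proof}

For $x,y\in\cE$, \eqref{COMP2} shows that $X_n(y)/X_n(x)\in[1/K_0,K_0]$. Therefore
\begin{equation*}
m_n(y)/m_n(x)\leq\dE_\dQ\big[K_0^{|t|}\big]\leq C.
\end{equation*}
As $m_{n+k}(x)=\dE[X_n^tm_k(S_n)]$, the sequence $\sup_xm_n(x)$ is submultiplicative and $\inf_xm_n(x)$ is supermultiplicative. By Fekete's lemma, there is a real number $\Lambda(t)$ such that $e^{n\Lambda(t)}$ lies between them for all $n$. Hence
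\begin{equation}
\label{ROUGH}
C^{-1}e^{n\Lambda(t)}\leq m_n(x)\leq Ce^{n\Lambda(t)}.
\end{equation}

\begin{lem}
\label{L-CONTR}
For all $x,y\in\cE$ and $n\geq2$, with $\dQ=\dQ_{n,x}$,
\begin{equation*}
\Big|\log\frac{X_n(y)}{X_n(x)}\Big|\leq K_0\|x-y\|,
\qquad
\dE_\dQ\|S_n(x)-S_n(y)\|\leq\frac{C}{\sqrt n}\|x-y\|.
\end{equation*}
\end{lem}

\begin{proof}
Fix a sequence of delays for which all the $K_m$ are finite. Let $X_j=X_j(x)$, $V_j=X_j(y)-X_j(x)$, $\delta=K_0\|x-y\|$, and $h_j=V_j/X_j$ for $j\geq0$. By \eqref{COMP1}, $|h_j|\leq\delta$. The first assertion follows from $\log(1+h_n)\leq h_n$ and the symmetry between $x$ and $y$.

For $|\alpha|\leq\delta$ and $0\leq m\leq m'$, we have
\begin{equation}
\label{OLD}
|V_i-\alpha X_i|\leq2\delta X_m\,g_{m'-i}\qquad(i\leq m).
\end{equation}
Indeed, the left-hand side is at most $2\delta X_i$ if $i\geq0$, and at most $2\delta g_{-i}$ if $i<0$.

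Let $\alpha$ and $\alpha'$ be the infimum and the supremum of $(h_j)_{j\geq m}$, and let $O_m=\alpha'-\alpha$. The solution $W=V-\alpha X$ is nonnegative from time $m$ on. By \eqref{OLD}, its history at time $m'$ is bounded below by $W_{m'}\be-2\delta X_mg$. Hence, by \eqref{COMP1},
\begin{equation*}
W_j\geq W_{m'}G_{m',j}-2\delta X_mK_{m'}G_{m',j}\qquad(j\geq m').
\end{equation*}
We divide by $X_j$ and use \eqref{COMP2}. We then argue in the same way with $\alpha'X-V$. This gives, for all $j\geq m'$,
\begin{equation*}
h_j-\alpha\geq\frac{h_{m'}-\alpha}{K_{m'}}-\frac{2\delta K_{m'}}{G_{m,m'}},
\qquad
\alpha'-h_j\geq\frac{\alpha'-h_{m'}}{K_{m'}}-\frac{2\delta K_{m'}}{G_{m,m'}}.
\end{equation*}
Taking infima over $j$ and adding, we obtain
\begin{equation}
\label{OSC}
O_{m'}\leq\Big(1-\frac1{K_{m'}}\Big)O_m+\frac{4\delta K_{m'}}{G_{m,m'}}.
\end{equation}
Let $r=\lfloor\sqrt{n/2}\rfloor$. From $e^{-u}\leq1/u$ and the inequality between harmonic and arithmetic means,
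\begin{equation*}
\prod_{i=1}^r\Big(1-\frac1{K_{ir}}\Big)\leq\Big(\sum_{i=1}^r\frac1{K_{ir}}\Big)^{-1}\leq\frac1{r^2}\sum_{i=1}^rK_{ir}.
\end{equation*}
Since $O_0\leq2\delta$, iterating \eqref{OSC} along $0,r,\ldots,r^2$ yields $O_{r^2}\leq\delta\Delta_r$, where
\begin{equation*}
\Delta_r=\frac2{r^2}\sum_{i=1}^rK_{ir}+4\sum_{i=1}^r\frac{K_{ir}}{G_{(i-1)r,ir}}.
\end{equation*}

Suppose that $X_n(y)\geq X_n(x)$. The $k$-th coordinate of $S_n(y)-S_n(x)$ equals $(V_{n-k}-h_nX_{n-k})/X_n(y)$. Its modulus is at most $O_{r^2}$ if $n-k\geq r^2$. Otherwise it is at most $2\delta g_k/G_{r^2,n}$, by \eqref{OLD} and \eqref{COMP2}. Consequently,
\begin{equation*}
\|S_n(x)-S_n(y)\|\leq K_0\big(\Delta_r+2/G_{r^2,n}\big)\|x-y\|.
\end{equation*}
This bound is symmetric in $x$ and $y$, so it also holds when $X_n(y)<X_n(x)$. By Lemma \ref{L-TILT} and H\"older's inequality, the $\dQ$-expectation of the random factor is at most $C(r^{-1}+r\rho^{r/2}+\rho^{n/4})\leq C/\sqrt n$.
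\end{proof}

The next lemma rules out any lattice behavior. Fix $a<b$ in $\Sigma$, and let $Z_n(v)$ be the solution with history $v$ and all delays equal to $b$. The corresponding companion matrix is primitive. By the Perron--Frobenius theorem, for every $x\in\cE$,
\begin{equation}
\label{PF}
\varphi_b^{-n}Z_n(x)\longrightarrow\gamma(x)>0,\qquad T_b^nx\longrightarrow x^*=(\varphi_b^{-k})_{k\geq0}.
\end{equation}
Call a set $\cF\subset\cE$ stable if it is nonempty, closed, and $T_d\cF\subset\cF$ for all $d\in\Sigma$. By \eqref{PF}, every stable set contains $x^*$, which is fixed by $T_b$.

\begin{lem}
\label{L-NA}
Let $\cF$ be stable, let $\phi$ be a continuous function of modulus one on $\cF$, and let $s\in\dR$ and $\zeta\in\dC$. If
\begin{equation}
\label{COB}
(1+x_d)^{is}\phi(T_dx)=\zeta\phi(x)\qquad(x\in\cF,\ d\in\Sigma),
\end{equation}
then $s=0$ and $\zeta=1$.
\end{lem}

\begin{proof}
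Suppose that $s\neq0$. For $m\geq0$, define the linear forms
\begin{equation*}
\Psi_m=Z_{m-a}-Z_{m-b},\qquad\Theta_m=\Psi_{m+1}-\varphi_b\Psi_m.
\end{equation*}
Let $x\in\cF$. If the delay at time $m+1$ is changed from $b$ to $a$, the solution becomes $Z'_n=Z_n(x)+\Psi_m(x)Z_{n-m-1}(\be)$. Iterate \eqref{COB} along both sequences of delays. Both normalized histories tend to $x^*$, so $(Z_n'/Z_n(x))^{is}\to1$. By \eqref{PF}, this means that
\begin{equation*}
\Big(1+\varphi_b^{-m-1}\Psi_m(x)\frac{\gamma(\be)}{\gamma(x)}\Big)^{is}=1\qquad(m\geq0).
\end{equation*}
The numbers in parentheses thus belong to a closed discrete subset of $[1,\infty)$, and they converge as $m\to\infty$ by \eqref{PF}. They are therefore eventually constant, that is, $\Theta_m(x)=0$ for large $m$. Since $\Theta_m=\Theta_{m+b+1}-\Theta_{m+b}$ for all $m\geq0$ and $b\geq1$, a downward induction shows that $\Theta_m(x)=0$ for all $m\geq0$.

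In particular, $\Theta_a$ vanishes on the linear span of $\cF$. This span contains $\be$, because
\begin{equation*}
(1+x_a^*)T_ax^*-(1+x_b^*)T_bx^*=(\varphi_b^{-a}-\varphi_b^{-b})\be .
\end{equation*}
However, $\Psi_a(\be)=1$ and $\Psi_{a+1}(\be)\leq Z_1(\be)=1$, so $\Theta_a(\be)\leq1-\varphi_b<0$. This contradiction proves that $s=0$. Taking $x=x^*$ and $d=b$ in \eqref{COB} then gives $\zeta=1$.
\end{proof}

Let $\cL$ be the Banach space of complex Lipschitz functions on $\cE$, with norm $|f|_\infty+[f]$, where $[f]$ is the Lipschitz constant. For $z\in\dC$, set
\begin{equation*}
P_zf(x)=\sum_{d\geq0}\mu_d(1+x_d)^zf(T_dx),\qquad\text{so that}\qquad P_z^nf(x)=\dE[X_n(x)^zf(S_n(x))].
\end{equation*}
The map $x\mapsto\log(1+x_d)$ is bounded by $\log2$ and $g_d$-Lipschitz, and $T_d$ is $(1+g_d)$-Lipschitz. As $\dE[g_D]<\infty$, the series converges in operator norm, locally uniformly in $z$. Hence $(P_z)$ is an entire family of bounded operators on $\cL$. For $z=t+is$, put $\wP_z=e^{-\Lambda(t)}P_z$.

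We use the theorem of Ionescu Tulcea and Marinescu \cite{ITM}, see also \cite{HH}, in the following form. Let $U$ be a bounded operator on $\cL$ such that $|U^nf|_\infty\leq C|f|_\infty$ for all $n$, and $[U^kf]\leq\frac12[f]+C|f|_\infty$ for some $k$. Then $U$ has finitely many eigenvalues $\zeta$ of modulus one, possibly none, and $U^n=\sum_\zeta\zeta^n\Pi^{(\zeta)}+V^n$ for $n\geq1$. Here $\Pi^{(\zeta)}$ is a finite rank projection onto $\ker(U-\zeta)$, and $V$ has spectral radius less than one.

\begin{lem}
\label{L-GAP}
For every real $t$, the operators $\wP_t^n$ converge exponentially fast to a rank one projection $\Pi_t$, and $H(t,\cdot)=\Pi_t1$ is bounded below by a positive constant. For real $s\neq0$, the spectral radius of $\wP_{t+is}$ is less than one.
\end{lem}

\begin{proof}
Let $z=t+is$ and $x,y\in\cE$. By Lemma \ref{L-CONTR} and \eqref{COMP2},
\begin{equation*}
\big|1-(X_n(y)/X_n(x))^z\big|\leq|z|K_0^{|t|+1}\|x-y\|.
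\end{equation*}
It follows that
\begin{equation*}
|P_z^nf(x)-P_z^nf(y)|\leq m_n(x)\,\dE_\dQ\Big[[f]\,\|S_n(x)-S_n(y)\|+|f|_\infty|z|K_0^{|t|+1}\|x-y\|\Big].
\end{equation*}
Lemmas \ref{L-TILT} and \ref{L-CONTR} and \eqref{ROUGH} now give
\begin{equation*}
|\wP_z^nf|_\infty\leq C|f|_\infty,\qquad[\wP_z^nf]\leq\frac C{\sqrt n}[f]+C|z||f|_\infty,
\end{equation*}
so the above theorem applies to $\wP_z$. In particular, the Ces\`aro means of $\wP_t^n1$ converge in $\cL$ to a fixed point $H(t,\cdot)$ of $\wP_t$, which is at least $C^{-1}$ by \eqref{ROUGH}. Define
\begin{equation*}
\eta_t(x,d)=t\log(1+x_d)+\log H(t,T_dx)-\log H(t,x)-\Lambda(t)
\end{equation*}
and $p_t(x,d)=\mu_de^{\eta_t(x,d)}$. Then $\sum_dp_t(x,d)=1$.

Suppose that $\wP_{t+is}f=\zeta f$ with $|\zeta|=1$ and $f\neq0$. Let $\phi=f/H(t,\cdot)$, normalized by $|\phi|_\infty=1$. We have
\begin{equation*}
\zeta\phi(x)=\sum_dp_t(x,d)(1+x_d)^{is}\phi(T_dx).
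\end{equation*}
By strict convexity of the unit disc, the set $\{|\phi|=1\}$ is stable and \eqref{COB} holds on it. Lemma \ref{L-NA} gives $s=0$ and $\zeta=1$. Moreover, this set contains $x^*$, so $f(x^*)\neq0$. Evaluation at $x^*$ is thus injective on $\ker(\wP_t-1)$, which has dimension one. Both assertions follow.
\end{proof}

We now apply the analytic perturbation theory of a simple isolated eigenvalue \cite[Chapter VII]{K}. On a complex disc around any real point, $P_z$ has a simple dominant eigenvalue, analytic in $z$, with an analytic eigenprojection $\Pi_z$ and a uniform gap. For real $z$, this eigenvalue is $e^{\Lambda(z)}$ by Lemma \ref{L-GAP}. Hence $\Lambda$ and $H(z,\cdot)=\Pi_z1\in\cL$ extend analytically to a small disc, and
\begin{equation}
\label{EXP}
e^{-n\Lambda(z)}\,\dE[X_n(x)^z]=H(z,x)+O(\rho^n)
\end{equation}
uniformly in $x\in\cE$ and in $z$ in that disc.

\begin{lem}
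\label{L-CONV}
Let $t\in\dR$. The Markov chain that jumps from $x$ to $T_dx$ with probability $p_t(x,d)$ has a stationary distribution $\nu_t$, and
\begin{equation}
\label{SECOND}
\Lambda''(t)=\int_\cE\sum_dp_t(x,d)\big(\partial_t\eta_t(x,d)\big)^2\,\nu_t(dx)>0.
\end{equation}
\end{lem}

\begin{proof}
The chain is Feller on a compact space, so $\nu_t$ exists. Its support is stable because $p_t(x,d)>0$ for $d\in\Sigma$. The first two derivatives of $\eta_t$ are bounded in $(x,d)$, locally uniformly in $t$. Differentiating $\sum_d\mu_de^{\eta_t}=1$ twice, we find
\begin{equation*}
\sum_dp_t(x,d)\big(\partial_t^2\eta_t+(\partial_t\eta_t)^2\big)(x,d)=0.
\end{equation*}
On integrating against $\nu_t$, the two terms $\partial_t^2\log H$ cancel, and we get the equality in \eqref{SECOND}. If $\Lambda''(t)=0$, then by continuity $\partial_t\eta_t(x,d)=0$ for all $d\in\Sigma$ and all $x$ in the support of $\nu_t$. In that case \eqref{COB} holds with $s=1$, $\phi=\exp(i\partial_t\log H(t,\cdot))$ and $\zeta=e^{i\Lambda'(t)}$, contrary to Lemma \ref{L-NA}.
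\end{proof}

\newappendix{B}{2}{PROOF OF THE STRONG LAW AND OF THE EXACT FORMULA}

Since $P_01=1$, we have $\Lambda(0)=0$ and $H(0,\cdot)=1$. By Lemma \ref{L-GAP}, for $f\in\cL$ the functions $P_0^nf$ converge uniformly to a constant $\nu(f)$. This extends by density to all continuous $f$. Thus $\nu$ is a probability on $\cE$, it is the unique stationary distribution, and $S_n$ converges to it in law.

Put $L=\Lambda'(0)$ and $\chi=\partial_zH(0,\cdot)$, which belongs to $\cL$. Cauchy's formula applied to \eqref{EXP} gives
\begin{equation}
\label{MEAN}
\dE[\log X_n(x)]=nL+\chi(x)+O(\rho^n).
\end{equation}
Hence $\dE[\log R_n]\to L$. Given $S_{n-1}=y$, the ratio $R_n$ has the law of $1+y_D$, and the integral formula in \eqref{AS} follows. By Jensen's inequality and Lemma \ref{L-TILT} with $t=0$, we have $\dE[\log X_n]\geq-\log(C\rho^n)$, so $L>0$. By \eqref{ROUGH}, the differentiability of $\Lambda$ at zero and Chernoff's bound, $\dP(|\log X_n-nL|>n\eps)$ decays exponentially for each $\eps>0$. The Borel--Cantelli lemma gives the almost sure convergence. Convergence in $\mathbb{L}^1$ follows from $1\leq X_n\leq2^n$.

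We come to the addition chains. A nonempty prefix of a code is a code, and so is a concatenation of codes. A word has at most one suffix that is an indecomposable code, namely its shortest suffix that is a code. Removing such suffixes one after the other, we see that every code factors uniquely into indecomposable ones. Therefore
\begin{equation*}
\sum_{n\geq0}u_n=\sum_{k\geq0}w(\cC)^k,\qquad\text{where}\quad w(\cC)=\sum_{a\in\cC}w(a).
\end{equation*}
For $a\in\cC$ of length $\ell\leq n$, let $E_n(a)$ be the event that $(D_1,\ldots,D_n)$ ends with the code of $a$. These events are disjoint and $\dP(E_n(a))=w(a)$. Hence $w(\cC)\leq1$, with equality if and only if (R) holds.

By induction on $j$, if $(D_{m+1},\ldots,D_{m+\ell})$ is the code of a chain $a$, then
\begin{equation}
\label{BLOCK}
X_{m+j}=a_jX_m\qquad(0\leq j\leq\ell).
\end{equation}
In particular, $R_n=a_\ell/a_{\ell-1}$ on $E_n(a)$. Let $E_n^*$ be the event that no $E_n(a)$ occurs. Then $\dP(E_n^*)$ decreases to $1-w(\cC)$, and
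\begin{equation*}
L=\sum_{a\in\cC}w(a)\log\Big(\frac{a_\ell}{a_{\ell-1}}\Big)+\lim_{n\to\infty}\dE[\log R_n;E_n^*].
\end{equation*}
Under (R), the last term vanishes since $1\leq R_n\leq2$. If (R) fails, choose $k$ such that $\dP(D>k)\leq(1-w(\cC))/2$. For $n>k$, we have $R_n\geq1+2^{-k}$ on $\{D_n\leq k\}$. The last term is then at least $\frac12(1-w(\cC))\log(1+2^{-k})>0$, and \eqref{LYAP} fails.

Finally, assume (R) and fix $k\geq1$. Let $a^{(1)},\ldots,a^{(k)}\in\cC$ have total length at most $n$. The word $(D_1,\ldots,D_n)$ ends with the codes of $a^{(k)},\ldots,a^{(1)}$, in this order, with probability $\prod_iw(a^{(i)})$. These events are disjoint, and their total probability tends to one. On each of them, by \eqref{BLOCK}, the sequence $(R_n,R_{n-1},\ldots)$ starts with the ratios of $a^{(1)}$ read backwards, then those of $a^{(2)}$, and so on up to $a^{(k)}$. Thus $(R_n,\ldots,R_{n-k+1})$ converges in total variation to $(r_1,\ldots,r_k)$. The $k$-th coordinate of $S_n$ is $1/(R_n\cdots R_{n-k+1})$, so $\nu$ is the law of \eqref{STAT}. This proves Theorem \ref{T-AS}.\demend

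\newappendix{C}{3}{PROOF OF THE CENTRAL LIMIT THEOREM}

Put $\Gamma=\Lambda''(0)$, which is positive by Lemma \ref{L-CONV}. Hwang's quasi-power theorem \cite{H} contains the following statement. Suppose that $\dE[e^{zY_n}]=e^{nU(z)+V(z)}(1+O(n^{-1/2}))$ uniformly on a complex disc around zero, with $U,V$ analytic and $U''(0)>0$. Then the distribution function of $(Y_n-nU'(0))/\sqrt{nU''(0)}$ is uniformly within $O(n^{-1/2})$ of the standard Gaussian one. By \eqref{EXP} and $H(0,x)=1$, this applies to $Y_n=\log X_n$ and gives \eqref{BE}.

Conditioning on $D_1$ in \eqref{MEAN} and letting $n\to\infty$, we get
\begin{equation*}
\dE[\log(1+x_D)+\chi(T_Dx)]=L+\chi(x).
\end{equation*}
Hence $M_n=\log X_n-nL+\chi(S_n)$ is a martingale with bounded increments. For later use, note that \eqref{SECOND} at $t=0$ becomes
\begin{equation}
\label{GAMMA}
\Gamma=\int_\cE\Var\big(\log(1+x_D)+\chi(T_Dx)\big)\,\nu(dx).
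\end{equation}

Assume now (P). Call $m\geq0$ a cut time if $D_{m+j}\leq j-1$ for all $j\geq1$. This event has probability $\kappa>0$. By the ergodic theorem, there are almost surely infinitely many cut times $\sigma_0<\sigma_1<\cdots$, and $\sigma_k/k\to1/\kappa$.

If $m'$ is a cut time, then $m<m'$ is one if and only if $(D_{m+1},\ldots,D_{m'})$ is a code. Consider the event that $\sigma_0=m$ and that the next $k$ blocks between cut times are the codes of $a^{(1)},\ldots,a^{(k)}\in\cC$. It is the intersection of three independent events: no suffix of $(D_1,\ldots,D_m)$ is a code, the following delays spell the given codes, and the time so reached is a cut time. Its probability is therefore $\dP(\sigma_0=m)\prod_iw(a^{(i)})$. So the blocks define independent copies $A^{(i)}$ of $A$, with lengths $\tau_i$. By \eqref{BLOCK},
\begin{equation*}
\sigma_k=\sigma_0+\sum_{i=1}^k\tau_i,\qquad\log X_{\sigma_k}=\log X_{\sigma_0}+\sum_{i=1}^k\log A^{(i)}_{\tau_i}.
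\end{equation*}
The strong law of large numbers gives $\dE[\tau]=1/\kappa$ and $L=\kappa\dE[\log A_\tau]$.

The variables $\xi_i=\log A^{(i)}_{\tau_i}-\tau_iL$ are thus i.i.d.\ and centered. Since no second moment of $\tau$ is available, we deduce their square integrability from \eqref{BE}. The difference $\xi_1+\cdots+\xi_k-M_{\sigma_k}$ is almost surely bounded in $k$. Let $n_k=\lfloor k/\kappa\rfloor$. Doob's inequality gives
\begin{equation*}
\dE\Big[\max_{|n-n_k|\leq\eps k}(M_n-M_{n_k})^2\Big]\leq C\eps k
\end{equation*}
for every small $\eps>0$. As $\sigma_k/k\to1/\kappa$, it follows that $(M_{\sigma_k}-M_{n_k})/\sqrt k\to0$ in probability. By \eqref{BE}, $(\xi_1+\cdots+\xi_k)/\sqrt k$ converges in law to $\cN(0,\Gamma/\kappa)$.

If $f$ is the characteristic function of $\xi_1$, then $|f(k^{-1/2})|^{2k}\to e^{-\Gamma/\kappa}$. Consequently $k\,\dE[1-\cos((\xi_1-\xi_2)/\sqrt k)]$ is bounded. By Fatou's lemma, $\xi_1-\xi_2$ is square integrable, and so is $\xi_1$. The classical central limit theorem now forces $\dE[\xi_1^2]=\Gamma/\kappa$, and Theorem \ref{T-CLT} is proved.\demend

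\newappendix{D}{4}{PROOF OF THE SHARP LARGE DEVIATIONS}

The expansion \eqref{MOM}, the analyticity of $\Lambda$ and the inequality $\Lambda''>0$ were obtained in Appendix A. Since $\Lambda$ is finite and differentiable on $\dR$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the large deviation principle.

By monotonicity in the delays, $C^{-1}\varphi_{d_+}^n\leq X_n\leq C\varphi_{d_-}^n$. Restricting the expectation to $\{D_1=\cdots=D_n=d\}$ gives $\Lambda(t)\geq\log\mu_d+t\log\varphi_d$ for every $d\in\Sigma$. Hence $\Lambda(t)/t$ tends to $\log\varphi_{d_-}$ as $t\to+\infty$, and to $\log\varphi_{d_+}$ as $t\to-\infty$. By convexity $\Lambda'$ has the same limits, which identifies its range.

We prove \eqref{SHARP} by the usual Fourier argument for local limit theorems. Fix $t$, let $c=\Lambda'(t)$ and $\sigma^2=\Lambda''(t)$, and define a positive measure $\omega_n$ on $\dR$ by
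\begin{equation*}
\omega_n(\psi)=\sigma\sqrt{2\pi n}\;e^{-n\Lambda(t)}\,\dE\big[X_n^t\,\psi(\log X_n-nc)\big].
\end{equation*}
Let $\psi$ be continuous and integrable, with $\widehat\psi(s)=\int e^{-isu}\psi(u)du$ compactly supported. By Fourier inversion,
\begin{equation*}
\omega_n(\psi)=\sigma\sqrt{\frac n{2\pi}}\int_\dR\widehat\psi(s)f_n(s)\,ds,\qquad f_n(s)=e^{-isnc}\,\wP_{t+is}^n1(x).
\end{equation*}
By \eqref{EXP}, $|f_n(s)|\leq Ce^{-n\sigma^2s^2/4}$ near zero, and $f_n(s/\sqrt n)\to H(t,x)e^{-\sigma^2s^2/2}$. For each $s\neq0$, some power of $\wP_{t+is}$ has norm less than one by Lemma \ref{L-GAP}, and this persists in a neighborhood of $s$. So $f_n$ decays exponentially, uniformly on compact subsets of $\dR\setminus\{0\}$. We conclude that
\begin{equation}
\label{LOCAL}
\omega_n(\psi)\longrightarrow H(t,x)\int_\dR\psi(u)\,du,\qquad\sup_n\sup_{u\in\dR}|\omega_n(\psi(\cdot-u))|<\infty.
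\end{equation}

The function $\psi_0(u)=(\sin^2u+\sin^2(\sqrt2u))/u^2$ is everywhere positive, and \eqref{LOCAL} applies to $e^{isu}\psi_0(u)$ for every real $s$. By L\'evy's continuity theorem, $\psi_0\,\omega_n$ converges weakly to $H(t,x)\psi_0(u)du$. Hence $\omega_n$ converges vaguely to $H(t,x)du$. The second part of \eqref{LOCAL} shows that $\omega_n([u,u+1])$ is bounded uniformly in $n$ and $u$. This controls the tail when $B$ is unbounded, and we obtain
\begin{equation*}
\int_Be^{-tu}\omega_n(du)\longrightarrow H(t,x)\int_Be^{-tu}du.
\end{equation*}
As $I(c)=ct-\Lambda(t)$, the left-hand side is $\sigma\sqrt{2\pi n}\,e^{nI(c)}\dP(\log X_n-nc\in B)$. This is \eqref{SHARP}.

Finally, assume (P). Let $v_0=1$, and let $v_n$ be the sum of $w(a)a_n^t$ over all the star chains of length $n$. By \eqref{BLOCK} and \eqref{ENERGY},
\begin{equation*}
\frac{v_n}{m_n(x)}=\dQ_{n,x}(D_j\leq j-1\text{ for all }j\leq n)\geq\prod_{j\geq1}\max\big(2^{-|t|}\mu_0,\,1-2^{|t|}\dP(D\geq j)\big)>0.
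\end{equation*}
By \eqref{ROUGH}, $v_ne^{-n\Lambda(t)}$ is bounded away from zero and infinity. So $V(z)=\sum v_nz^n$ is finite for $0<z<e^{-\Lambda(t)}$, and it tends to infinity as $z$ increases to $e^{-\Lambda(t)}$. Weights and final values of chains are multiplicative under concatenation of codes. Unique factorization therefore gives
\begin{equation*}
V(z)=\sum_{k\geq0}\big(\dE[A_\tau^tz^\tau]\big)^k,\qquad\text{that is,}\qquad\dE[A_\tau^tz^\tau]=1-\frac1{V(z)}.
\end{equation*}
Monotone convergence yields \eqref{IMPL}. The solution is unique because $\dE[A_\tau^tz^\tau]$ is strictly increasing in $z$ where it is finite. This proves Theorem \ref{T-LDP}.\demend

\newappendix{E}{5}{PROOF OF THE ASYMPTOTICS FOR LARGE BINOMIAL DELAYS}

Write $\beta=\beta_N$, $\eps=\log\beta$ and $n_*=\lfloor N^{5/4}\rfloor$. An integer $d$ is called typical if $|d-qN|\leq\sqrt N\log N$. A quantity is called negligible if it is $O(N^{-k})$ for every $k$. By Hoeffding's inequality, the probability that one of $D_1,\ldots,D_{n_*}$ is not typical is negligible. All the equivalents below are taken as $N\to\infty$, uniformly over the stated ranges of indices, histories and typical delays.

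The equation for $\beta$ reads $e^\eps-1=\dE[e^{-\eps D}]$, and $\log\dE[e^{-uD}]=-qNu+O(Nu^2)$ for $0\leq u\leq1$. Comparing $e^u-1$ with $\dE[e^{-uD}]$ at $u=\lambda(\log N)/(qN)$, for fixed $\lambda<1$ and $\lambda>1$, we get $\eps\sim(\log N)/(qN)$. For typical $b$, the function $u\mapsto\log(e^u-1)+bu$ is then $O(N^{-1/2}\log^2N)$ at $u=\eps$. It vanishes at $\log\varphi_b$ and its derivative exceeds $b$. Hence $\log\varphi_b=\eps+O(N^{-3/2}\log^2N)$, and
\begin{equation}
\label{TYP}
\beta^{-b}\sim\eps,\qquad\varphi_b-1\sim\eps,\qquad\varphi_b^n\sim\beta^n\quad(0\leq n\leq n_*+1).
\end{equation}
Let $b_-$ and $b_+$ be the smallest and the largest typical integers. For $y\in\cE$, put $Y_b(y)=1+\eps\sum_{k=1}^b\beta^ky_k$ and $Y=Y_{b_-}$.

\begin{lem}
\label{L-FLAT}
If $D_1,\ldots,D_{n_*}$ are typical, then for $y\in\cE$ and $n_*/2\leq n\leq n_*$,
\begin{equation*}
X_n(y)\sim\frac{\beta^nY(y)}{\log N}.
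\end{equation*}
\end{lem}

\begin{proof}
Let $b$ be typical, and let $Z_n$ be the solution with constant delay $b$. Let $\zeta\neq\varphi_b$ be a root of $\zeta^b(\zeta-1)=1$, with argument $\theta\in(-\pi,\pi]$. We have $|\theta|>\pi/b$. Indeed, $\varphi_b$ is the only positive root, and $0<\theta\leq\pi/b$ would give $0<b\theta+\arg(\zeta-1)<2\pi$. Negative arguments are handled by conjugation. It follows that $|(b+1)\zeta-b|\geq b\sin(\pi/b)\geq2$. In particular, the roots are simple, and the partial fraction expansion of $\sum_nZ_n(\be)z^n=1/(1-z-z^{b+1})$ gives
\begin{equation}
\label{BINET}
Z_n(\be)=\frac{\varphi_b^{n+1}}{1+(b+1)(\varphi_b-1)}+\sum_{\zeta\neq\varphi_b}\frac{\zeta^{n+1}}{(b+1)\zeta-b}.
\end{equation}

We claim that $|\zeta|\leq\varphi_b\exp(-N^{-9/8})$ for large $N$. Otherwise, since $|\zeta|\leq\varphi_b$, both $|\zeta|-1$ and $|\zeta-1|=|\zeta|^{-b}$ would be of the form $(\varphi_b-1)(1+O(N^{-1/8}))$. This would give $|\zeta|>1$ and
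\begin{equation*}
\frac4{b^2}\leq4|\zeta|\sin^2\frac\theta2=|\zeta-1|^2-(|\zeta|-1)^2=O(\eps^2N^{-1/8})=o(N^{-2}),
\end{equation*}
which is impossible. By \eqref{TYP} and \eqref{BINET}, we thus have $Z_n(\be)\sim\beta^n/\log N$ for $n_*/4\leq n\leq n_*$. Therefore, for $n_*/2\leq n\leq n_*$,
\begin{equation*}
Z_n(y)=Z_n(\be)+\sum_{k=1}^by_kZ_{n-b-1+k}(\be)\sim\frac{\beta^nY_b(y)}{\log N}.
\end{equation*}

Now $X_n(y)$ lies between the solutions with constant delays $b_+$ and $b_-$, so it suffices to show that $Y_{b_+}(y)\sim Y_{b_-}(y)$. Since $y$ is nonincreasing, \eqref{TYP} gives, for large $N$,
\begin{equation*}
0\leq Y_{b_+}(y)-Y_{b_-}(y)\leq Cy_{b_-}\sqrt N\log N,\qquad Y_{b_-}(y)\geq\eps y_{b_-}\sum_{k=1}^{b_-}\beta^k\geq\frac{y_{b_-}}{2\eps}.
\end{equation*}
The lemma follows because $\eps\sqrt N\log N\to0$.
\end{proof}

Let $\cE_N$ be the compact set of all the states $S_{n_*}(y)$ obtained from some $y\in\cE$ by $n_*$ typical delays. By stationarity, $\nu(\cE\setminus\cE_N)$ is negligible. For $x\in\cE_N$, Lemma \ref{L-FLAT} gives $x_k\sim\beta^{-k}$ for $k\leq2N+1$. For $k\leq N$, the recursion shows that $x_k-x_{k+1}=x_{k+1+b}$ for some typical $b$, so $x_k-x_{k+1}\sim\eps\beta^{-k}$. Hence, for typical $d<d'$,
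\begin{equation}
\label{SLOPE}
x_d-x_{d'}\sim\eps^2(d'-d).
\end{equation}
A variance is half the mean square difference of two independent copies, and the values that are not typical contribute negligibly. Thus $\Var(x_D)\sim\eps^4Npq$ for $x\in\cE_N$. We set
\begin{equation*}
s_N=\frac{\eps^4Npq}{\log^2N}\sim\frac{p\log^2N}{q^3N^3}.
\end{equation*}

\smallskip
\noindent{\bf The Lyapunov exponent.}
Let $c_k=\sum_{d\geq k}\mu_d\beta^{k-d-1}$ and $J(x)=x_0+\sum_{k=1}^Nc_kx_k$, so that $1\leq J\leq N+1$ on $\cE$. The relations $1+\mu_0+c_1=\beta$ and $\mu_k+c_{k+1}=\beta c_k$, for $k\geq1$, say that $\dE[(1+x_D)J(T_Dx)]=\beta J(x)$. Only the first coordinate of $(1+x_d)T_dx$ depends on $d$. Consequently,
\begin{equation*}
(1+x_D)J(T_Dx)=\beta J(x)(1+\xi_x),\qquad\xi_x=\frac{x_D-\dE[x_D]}{\beta J(x)}.
\end{equation*}
We take logarithms and integrate against $\nu$. By \eqref{AS} and stationarity,
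\begin{equation*}
L_N=\log\beta+\int_\cE\dE[\log(1+\xi_x)]\,\nu(dx).
\end{equation*}
The bounds on $J$ imply $|\log(1+\xi_x)|\leq\log(2N+2)$, so the contribution of $\cE\setminus\cE_N$ is negligible. For $x\in\cE_N$,
\begin{equation*}
J(x)\sim1+\sum_{k=1}^Nc_k\beta^{-k}=1+\dE[D\beta^{-D-1}]\sim qN\eps\sim\log N.
\end{equation*}
The centered variable $\xi_x$ then tends to zero uniformly, and
\begin{equation*}
\dE[\log(1+\xi_x)]\sim-\tfrac12\dE[\xi_x^2]\sim-\tfrac12s_N.
\end{equation*}
This is the expansion of $L_N$.

\smallskip
\noindent{\bf The variance.}
Let $h(x,d)=\log(1+x_d)+\chi(T_dx)$. For $d<d'$, we have $(1+x_d)T_dx=(1+x_{d'})T_{d'}x+(x_d-x_{d'})\be$. By \eqref{MEAN} and linearity,
\begin{equation}
\label{DIFF}
h(x,d)-h(x,d')=\lim_{n\to\infty}\dE\Big[\log\Big(1+\frac{x_d-x_{d'}}{1+x_{d'}}\,\frac{X_n(\be)}{X_n(T_{d'}x)}\Big)\Big].
\end{equation}
The logarithm always lies in $[0,\log2]$.

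Let $x\in\cE_N$, let $d<d'$ be typical, and put $y=T_{d'}x$. Then $y_k\sim\beta^{-k}$ for $k\leq N$, so $Y(y)\sim\log N$, whereas $Y(\be)=1$. If the first $n_*$ delays are typical, Lemma \ref{L-FLAT} gives $X_n(\be)/X_n(y)\sim1/\log N$ for $n_*/2\leq n\leq n_*$. This remains true uniformly for all $n>n_*$, because each new ratio is a weighted mean of ratios among the $N+1$ preceding ones. From \eqref{SLOPE} and \eqref{DIFF}, we obtain
\begin{equation*}
h(x,d)-h(x,d')\sim\frac{\eps^2(d'-d)}{\log N}.
\end{equation*}
Hence $\Var(h(x,D))\sim s_N$ on $\cE_N$, and this variance is at most one everywhere. Formula \eqref{GAMMA} gives $\Gamma_N\sim s_N$, which ends the proof of Theorem \ref{T-N}.\demend

\end{document}
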